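# Attainable Liquid Association Tensors for Sub-Gaussian Multimodal Data: A Characterization up to Dimension-Free Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized liquid association analysis summarizes three data modalities by the tensor $\mathrm E(X\circ Y\circ Z)$. We ask which tensors can occur when the distribution of each modality is prescribed and their dependence is arbitrary. Each modality is assumed to be a centered sub-Gaussian vector with identity covariance. Our characterizations hold up to constants that depend only on the sub-Gaussian parameter and the number of modalities.

For three modalities, a tensor is attainable if and only if, at all Tucker ranks, the squared norm of its best approximation is at most a constant times the median rank. Every attainable tensor is a constant multiple of one produced by a mixture of three liquid association models with the same marginals. We then determine how far this extends. The attainable set has a semidefinite description free of the marginals for up to four modalities, and depends on the marginals from five on. Liquid association models generate it for up to five modalities, and for any number if the marginals are normal, but not in general for six. The largest mean of a multilinear form can be approximated within a constant in polynomial time for up to five modalities, given draws from the marginals. From six on, this is NP-hard even for normal marginals.

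**Key Words:** Fréchet problem; Liquid association; Multimarginal optimal transport; Noncommutative Khintchine inequality; Tucker decomposition.

## 1 Introduction

### 1.1 Motivation and problem formulation

Liquid association, introduced by Li (2002), measures how the correlation of two variables moves with a third. Li, Zeng and Zhang (2023) extended it to vectors $X\in\mathbb R^{p_1}$, $Y\in\mathbb R^{p_2}$ and $Z\in\mathbb R^{p_3}$ through the model
$$
\mathrm E(XY^\top\mid Z)=\Gamma_1f(\Gamma_3^\top Z)\Gamma_2^\top. \tag{1}
$$
Their method works with the tensor $\Delta=\mathrm E(X\circ Y\circ Z)$. It seeks orthogonal projections $P_k$ of ranks $r_k$ that attain the Tucker objective
$$
Q_\Delta(r_1,r_2,r_3)=\max_{P_1,P_2,P_3}\|\Delta\times_1P_1\times_2P_2\times_3P_3\|_F^2 . \tag{2}
$$

Two population questions underlie this analysis. The first concerns the parameter space. The cross-covariances of two standard normal vectors are exactly the matrices of spectral norm at most one. This fact gives canonical correlations their scale, and one would like its counterpart for $\Delta$.

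The second concerns interpretation. The tensor $\Delta$ exists under any dependence and treats the modalities symmetrically, yet it is read as one modality changing the association of the other two. One would like to know whether this mechanism accounts for all the tensors that can occur.

We study both questions for $d\ge2$ modalities. Let $\mu=(\mu_1,\ldots,\mu_d)$, where $\mu_k$ is a distribution on $\mathbb R^{p_k}$. A *coupling* is a joint distribution with these marginals. Define
$$
\mathcal M(\mu)=\{\mathrm E(X_1\circ\cdots\circ X_d):X_k\sim\mu_k,\ k=1,\ldots,d\},\qquad h(T;\mu)=\max_{\Delta\in\mathcal M(\mu)}\langle T,\Delta\rangle. \tag{3}
$$
We call the elements of $\mathcal M(\mu)$ *attainable*. The number $h(T;\mu)$ is the best upper bound on the mean of a multilinear form when only the marginals are known.

### 1.2 Related work

Conditional normal models for liquid association were developed by Chen et al. (2011) and Ho et al. (2011). These papers, like Li et al. (2023), begin with a model and estimate its parameters. Bernard et al. (2023) studied sharp bounds on coskewness with given scalar marginals. For vectors, (3) is a multimarginal transport problem. Altschuler and Boix-Adserà (2021) proved hardness results for such problems with discrete marginals whose number grows. Here the number of marginals is fixed and their dimensions grow.

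Our upper bounds rest on recent work on sub-Gaussian vectors. Diakonikolas et al. (2025) showed that their moment bounds have sum-of-squares certificates. Van Handel (2025) proved that they are dominated in convex order by a normal vector. Hua, Song and Tudose (2026) constructed a martingale coupling with log-concave conditional laws, which we use directly. Chen and Sanz-Alonso (2026) derived polynomial moment bounds under Gaussian convex domination and applied them to sample moment tensors. Theirs is the work closest to our upper bounds. Our aim differs in that we need bounds that can be reversed for every tensor $T$, using the prescribed marginals.

The reverse direction uses the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991; Haagerup and Pisier, 1993) and the noncommutative Grothendieck inequality (Pisier, 1978), which Naor et al. (2014) made algorithmic. We prove the versions we need by the truncation method of Kaijser (1983) and Haagerup and Musat (2007). Proposition 1 is a three-way analogue of the noncommutative Varopoulos lemma of Pisier (2011).

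### 1.3 Results and contributions

Suppose the marginals are centered sub-Gaussian vectors with identity covariance. For $d=3$, we show that the objective (2) itself describes the parameter space. Up to constants, $\Delta$ is attainable if and only if
$$
Q_\Delta(r_1,r_2,r_3)\lesssim\operatorname{median}(r_1,r_2,r_3)\qquad\text{for all }r_1,r_2,r_3.
$$
We also show that liquid association accounts for every attainable tensor up to a constant, provided that each modality may serve as the modulator.

Under the same assumptions, each conclusion has an exact range of validity in $d$. All entries below are up to dimension-free constants.

| | $\mathcal M(\mu)$ is free of $\mu$ | Liquid models generate $\mathcal M(\mu)$ | Approximating $h$ |
|---|---|---|---|
| $d\le4$ | yes | yes | semidefinite programming |
| $d=5$ | no | yes | semidefinite programming and sampling |
| $d\ge6$ | no | for normal marginals, not in general | NP-hard |

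To our knowledge, no two-sided dimension-free description was previously available, even for three normal modalities.

Section 2 treats three modalities, Section 3 treats general $d$, and Section 4 treats computation. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Three-Way Association

### 2.1 Assumptions and liquid models

Let $[d]=\{1,\ldots,d\}$. For $S\subseteq[d]$, write $x^S$ for the outer product of the vectors $x_k$, $k\in S$. Write $T(x_S)$ for the tensor on the remaining modes obtained by contracting $T$ with these vectors. Outer products are always arranged in the natural order of the modes.

The matricization of $T$ whose rows are indexed by the modes in $S$ is $T_{(S)}$, and $T_{(k)}=T_{(\{k\})}$. The Euclidean and spectral norms are written $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$.

We impose two conditions on each $X_k\sim\mu_k$.

- (A1) $\mathrm EX_k=0$ and $\mathrm E(X_kX_k^\top)=I$.
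- (A2) $\mathrm E\exp(v^\top X_k)\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^{p_k}$.

Assumption (A1) says that each modality has been whitened. Assumption (A2) allows discrete data, skewness, and dependence among the coordinates. Together they force $\sigma\ge1$. The set $\mathcal M(\mu)$ is convex, and under (A2) it is compact, by tightness and uniform integrability.

**Definition 1** (Liquid model). A *pairing* $\pi$ is a nonempty collection of disjoint pairs in $[d]$. The set $U$ of unpaired indices labels the *modulators*. A coupling is a *liquid model* of type $\pi$ if:

- the vectors $X_u$, $u\in U$, are independent;
- given $X_U=(X_u)_{u\in U}$, the pairs $(X_a,X_b)$, $\{a,b\}\in\pi$, are independent of one another;
- given $X_U$, every paired modality $X_a$ still has distribution $\mu_a$.

For $d=3$ with modulator $Z$, this means that $X$ and $Y$ are each independent of $Z$. Thus $Z$ affects only their association.

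### 2.2 The median-rank characterization

For a three-way tensor, define the norms
$$
\nu(\Delta)=\max_{1\le r_k\le p_k}\left\{\frac{Q_\Delta(r_1,r_2,r_3)}{\operatorname{median}(r_1,r_2,r_3)}\right\}^{1/2},\qquad
\omega(\Delta)=\min_{\Delta=\Delta^1+\Delta^2+\Delta^3}\ \sum_{k=1}^3\max_{j\ne k}\|\Delta^k_{(j)}\|.
$$
The summand $\Delta^k$ will correspond to modulation by the $k$th modality.

**Proposition 1.** *Every three-way tensor satisfies $\nu(\Delta)\le\omega(\Delta)\le6\,\nu(\Delta)$.*

The norm $\omega$ is the value of a semidefinite program. Hence $\nu$ can be approximated efficiently, although computing (2) is NP-hard already at ranks $(1,1,1)$ (Hillar and Lim, 2013).

**Theorem 1.** *Let $d=3$. There are absolute constants $c,C>0$ with the following properties.*

*(a) Under (A2), every $\Delta\in\mathcal M(\mu)$ satisfies $\nu(\Delta)\le C\sigma^3$.*

*(b) Under (A1) and (A2), every tensor with $\nu(\Delta)\le c\sigma^{-6}$ belongs to $\mathcal M(\mu)$. It is attained by a mixture of three liquid models with marginals $\mu$, one for each choice of modulator.*

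Several consequences follow. First, the theorem fixes the scale of three-way association. If $p_1\ge p_2\ge p_3$, the largest attainable $\|\Delta\|_F^2$ has order $p_2$. For the lower bound, take $J\circ e_1$, where $J$ is the $p_1\times p_2$ rectangular identity and $e_1$ is a coordinate vector. This tensor has $\omega\le1$ and squared norm $p_2$.

Second, three copies of model (1), with the roles of the modalities permuted, reproduce every attainable tensor up to a constant. They can keep its Tucker subspaces $\operatorname{span}(\Gamma_k)$, and hence its active variables. To see this, apply part (b) with normal marginals to the rescaled core tensor. If $f$ is the conditional cross-covariance in the component modulated by the third modality, let $(X,Y)$ be conditionally normal with cross-covariance $\Gamma_1f(\Gamma_3^\top Z)\Gamma_2^\top$. Treat the other two components likewise.

Third, no modulator can be omitted. In a liquid model modulated by $Y$ or by $Z$, these two vectors are independent, so $\|\Delta_{(1)}\|\le1$ by the Cauchy–Schwarz inequality. The tensor $e_1\circ I_N$ has $\nu\le1$ and $\|\Delta_{(1)}\|=\sqrt N$. In high dimensions, $\Delta$ can therefore reveal which modality modulates.

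Finally, (A2) cannot be replaced by coordinatewise conditions such as those used for estimation by Li et al. (2023). Let $a,b,c\in\{\pm1\}^N$ be independent and uniform, and put $X=a\otimes b$, $Y=b\otimes c$, $Z=c\otimes a$. These vectors satisfy (A1) and have entries $\pm1$. Their tensor has $N^3$ entries equal to one, so $\nu(\Delta)^2\ge N$.

Theorem 1 also settles two related moment problems.

**Corollary 1.** *(a) Let $d=3$ and suppose (A1) and (A2) hold. There is $c_\sigma>0$, depending only on $\sigma$, such that the following holds. If $\nu(\Delta)\le c_\sigma$ and $\|\Sigma_{ab}\|\le c_\sigma$ for all $a<b$, then a single coupling has tensor $\Delta$ and cross-covariances $\Sigma_{ab}$.*

*(b) The third moment tensor of a vector satisfying (A2) has $\nu\le C\sigma^3$. Conversely, every symmetric tensor with $\nu\le c$ is the third moment tensor of a vector satisfying (A1), and (A2) with $\sigma=\sqrt3$.*

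## 3 More than Three Modalities

Let $\mathcal L(\mu)$ be the closed convex hull of the tensors of all liquid models with marginals $\mu$. For a pairing $\pi$ and a tensor $A$ on the paired modes, define
$$
\|A\|_\pi=\max_{\|g_e\|\le1,\ e\in\pi}\big\langle A,\ \bigcirc_{e\in\pi}g_e\big\rangle,\qquad
\ell_\pi(T;\mu)=\mathrm E\|T(X_U)\|_\pi .
$$
Here $g_{\{a,b\}}$ is a $p_a\times p_b$ matrix, $\bigcirc$ denotes an outer product, and the $X_u\sim\mu_u$ are independent. If $\pi$ has one pair, $\|\cdot\|_\pi$ is the nuclear norm.

**Theorem 2.** *Suppose (A1) and (A2) hold. Suppose also that $d\le5$ or that all marginals are normal. Then there is $C$, depending only on $d$ and $\sigma$, such that*
$$
\mathcal L(\mu)\subseteq\mathcal M(\mu)\subseteq C\mathcal L(\mu),
$$
*and, for every $T$,*
$$
C^{-1}\max_\pi\ell_\pi(T;\mu)\le h(T;\mu)\le C\max_\pi\ell_\pi(T;\mu).
$$

The optimization over all couplings thus reduces to a fixed number of expectations under independence. For $d\le4$, the marginals can be eliminated as well. We need two families of convex sets.

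For a pair $e=\{a,b\}$, let
$$
\mathcal B_e=\{\Delta:\|\Delta_{(S)}\|\le1\text{ whenever }a\in S,\ b\notin S\}.
$$
For a pairing $\pi$ with two pairs, let $\mathcal G_\pi$ consist of the four-way tensors $\mathrm E(A\circ B)$, where $A$ and $B$ are random matrices on the two pairs of modes satisfying
$$
\mathrm E(AA^\top)\preceq I,\quad \mathrm E(A^\top A)\preceq I,\quad \mathrm E(BB^\top)\preceq I,\quad \mathrm E(B^\top B)\preceq I .
$$
These constraints and $\mathrm E(A\circ B)$ are linear in the joint second moment matrix of the entries of $A$ and $B$. Hence the support functions
$$
\beta_e(T)=\max_{\Delta\in\mathcal B_e}\langle T,\Delta\rangle,\qquad\psi_\pi(T)=\max_{\Delta\in\mathcal G_\pi}\langle T,\Delta\rangle
$$
are values of semidefinite programs of polynomial size.

**Theorem 3.** *Suppose (A1) and (A2) hold and $d\le4$. Let $\mathcal S=\sum_e\mathcal B_e+\sum_\pi\mathcal G_\pi$, where the second Minkowski sum is present only for $d=4$. Then $C^{-1}\mathcal S\subseteq\mathcal M(\mu)\subseteq C\mathcal S$, where $C$ depends only on $\sigma$.*

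Neither restriction on $d$ can be relaxed.

**Theorem 4.** *Let $N\ge3$. The examples below have all $p_k\le N^2$, and $c,C>0$ depend only on $d$.*

*(a) For $d\ge5$, there is $T$ with $h(T;\mu)\ge c\sqrt{\log N}$ for standard normal marginals, and $h(T;\mu)\le C$ for marginals uniform on $\{\pm1\}^{p_k}$.*

*(b) For $d\ge6$, there are marginals satisfying (A1) and (A2) with an absolute $\sigma$, and a tensor $T$, such that*
$$
h(T;\mu)\ge c\log N,\qquad\max_{\Delta\in\mathcal L(\mu)}\langle T,\Delta\rangle\le C\sqrt{\log N}.
$$

## 4 Computation

Theorems 2 and 3 suggest the following procedure. It needs no paired observations.

> **Algorithm 1** Approximation of $h(T;\mu)$ for $d\le5$.
>
> **Input**: The tensor $T$ and, if $d=5$, independent draws $X_{k,1},\ldots,X_{k,n}$ from each $\mu_k$.
>
> **Step 1**: Compute $\beta_e(T)$ for every pair $e$.
>
> **Step 2**: For every pairing $\pi$ with two pairs, compute $\psi_\pi(T)$ if $d=4$. If $d=5$, compute $n^{-1}\sum_i\psi_\pi\{T(X_{u,i})\}$, where $u$ is the unpaired index.
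>
> **Output**: The largest value found, denoted $\widehat h$.

It suffices to solve each semidefinite program within a factor of two.

**Theorem 5.** *(a) Suppose (A1) and (A2) hold and $d\le5$. Algorithm 1 runs in polynomial time and gives $C^{-1}\widehat h\le h(T;\mu)\le C\widehat h$, where $C$ depends only on $\sigma$. This always holds if $d\le4$. If $d=5$, it holds with probability at least $1-C\max_kp_k/n$.*

*(b) Fix $d\ge6$ and any constant factor. For standard normal marginals and a rational input tensor $T$, it is NP-hard to approximate $h(T;\mu)$ within that factor.*

The thresholds come from the number of disjoint pairs. One pair gives a nuclear norm, whose mean is insensitive to the law of the modulators. Two pairs give a Grothendieck problem, which is still tractable but can detect the tails of a modulator. Three pairs can encode linear equations modulo two.

## 5 Discussion

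For whitened sub-Gaussian modalities, the parameter space of three-way liquid association analysis is, up to constants, the unit ball of $\nu$. Its elements are accounted for by three modulation mechanisms. These statements concern cross-moment tensors, and do not say that the joint distribution is itself a mixture of liquid models.

We have not optimized the constants or the powers of $\sigma$, so the results do not locate the exact boundary of $\mathcal M(\mu)$. Two problems remain. One is to describe $\mathcal M(\mu)$ for six or more non-normal modalities, where Theorem 4(b) shows that further mechanisms are needed. The other is to find the replacement for the median rank under heavier tails.

# Appendix

## S1 Auxiliary Lemmas

Throughout, $G=(G_1,\ldots,G_d)$ is standard normal with $G_k\in\mathbb R^{p_k}$. We write $W\preceq_{\rm cx}V$ if $\mathrm EF(W)\le\mathrm EF(V)$ for all convex $F$. For a random vector $x$, let $\|x\|_{L_2}^2=\mathrm E\|x\|^2$. Constants $c_d,C_d$ depend only on $d$ and may change between lines. We often use the fact that inclusion of closed convex sets is equivalent to the ordering of their support functions.

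**Lemma 1.** *(a) (van Handel, 2025, Theorem 1.1 and Corollary 1.2). There is an absolute $c_0\ge1$ such that, with $K=c_0\sigma$, (A2) implies $X_k\preceq_{\rm cx}KG_k$. Moreover, some coupling has $X_k=K\,\mathrm E(G_k\mid X_k)$.*

*(b) (Hua et al., 2026, Proposition 3.3). Suppose $W$ takes finitely many values and $W\preceq_{\rm cx}(1-\epsilon)G$ for some $\epsilon\in(0,1)$. Then there is a coupling with $\mathrm E(G\mid W)=W$ in which each conditional law of $G$ has a bounded, positive, smooth, log-concave density with respect to the standard normal law.*

*(c) (Brascamp and Lieb, 1976). A vector $V$ with such a density satisfies $\operatorname{var}F(V)\le\mathrm E\|\nabla F(V)\|^2$ for every polynomial $F$.*

We keep the notation $K=c_0\sigma$. The next proof iterates the Poincaré inequality on polynomials with centered derivatives, a device used by Adamczak and Wolff (2015) and Liu and Li (2022).

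**Lemma 2.** *Let $V=(V_1,\ldots,V_d)$ be as in Lemma 1(c), and let $\kappa_B$ be the joint cumulant tensor of $(V_k)_{k\in B}$. Then $\|(\kappa_B)_{(S)}\|\le C_d$ whenever $\emptyset\ne S\subsetneq B\subseteq[d]$.*

**Proof of Lemma 2**: For a function of $\theta=(\theta_1,\ldots,\theta_d)$, let $\partial_S$ denote its tensor of mixed derivatives at zero, with one derivative in each block $k\in S$. If $F(0)=0$, then
$$
\partial_Se^F=\sum_{\mathcal P}\ \bigcirc_{B\in\mathcal P}\partial_BF, \tag{S1}
$$
where $\mathcal P$ runs over the partitions of $S$.

Let $\Lambda(\theta)=\log\mathrm Ee^{\theta^\top V}$, so that $\kappa_B=\partial_B\Lambda$. Put $A_S(v)=\partial_S\exp\{\theta^\top v-\Lambda(\theta)\}$. Then $A_\emptyset=1$, and $\mathrm EA_S(V)=0$ for $S\neq\emptyset$. The derivative of $A_S$ in the $i$th coordinate of $v_k$ is $e_i\circ A_{S\setminus\{k\}}$ if $k\in S$, and is zero otherwise. Lemma 1(c) and induction on $|S|$ give
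$$
\mathrm E\langle T,A_S(V)\rangle^2\le|S|!\,\|T\|_F^2 .
$$
Put $S'=B\setminus S$. By the Cauchy–Schwarz inequality, the $S$-matricization of $\mathrm E\{A_S(V)\circ A_{S'}(V)\}$ has norm at most $(|S|!\,|S'|!)^{1/2}$.

Let $\theta_S$ denote $\theta$ with the blocks outside $S$ set to zero. The same tensor equals
$$
\partial_B\exp\{\Lambda(\theta_B)-\Lambda(\theta_S)-\Lambda(\theta_{S'})\}.
$$
By (S1), this is the sum of $\bigcirc_{B'\in\mathcal P}\kappa_{B'}$ over the partitions of $B$ in which every block meets both $S$ and $S'$. The one-block partition gives $\kappa_B$. The matricization of any other term is a Kronecker product of matricizations of lower-order cumulants. Induction on $|B|$ gives the result. □

Let $\mathcal F_B$ be the set of tensors $F$ on the modes $B$ with $\|F_{(S)}\|\le1$ for all $\emptyset\ne S\subsetneq B$. Call $(S,\mathcal P)$ *admissible* if $S\subsetneq[d]$ and $\mathcal P$ partitions $[d]\setminus S$ into blocks of size at least two. Extending the notation $\|\cdot\|_\pi$, put
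$$
\|A\|_{\mathcal P}=\max_{F_B\in\mathcal F_B}\big\langle A,\ \bigcirc_{B\in\mathcal P}F_B\big\rangle .
$$

**Lemma 3.** *Under (A2),*
$$
h(T;\mu)\le C_dK^d\max_{(S,\mathcal P)\text{ admissible}}\mathrm E\|T(G_S)\|_{\mathcal P}.
$$
*If $K\ge1$, the bound remains true when all terms with $S=\{k\}$ are replaced by $\mathrm E\|T(X_k)\|_{\mathcal P}$, where $X_k\sim\mu_k$.*

**Proof of Lemma 3**: Fix a coupling and let $\bar W=(X_1,\ldots,X_d)/(dK)$. This is the average of the $d$ vectors $(0,\ldots,X_k/K,\ldots,0)$. Each is dominated by $G$ in convex order, by Lemma 1(a) and Jensen's inequality. Hence $\bar W\preceq_{\rm cx}G$.

Take finite $\sigma$-fields $\mathcal A_m$ increasing to the one generated by $\bar W$. For $m\ge2$, put $W=(1-1/m)\mathrm E(\bar W\mid\mathcal A_m)$, and couple $W$ with $G$ by Lemma 1(b). Let $\Lambda_W$ and $\kappa_B(W)$ be the conditional cumulant generating function and cumulants of $G$ given $W$. Then
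$$
e^{\theta^\top W}=\mathrm E(e^{\theta^\top G}\mid W)\,\exp[-\{\Lambda_W(\theta)-\theta^\top W\}].
$$
The function in braces has no linear term, because $\mathrm E(G\mid W)=W$. Apply $\partial_{[d]}$, using the product rule and (S1), and take expectations. The term $\mathrm EG^{[d]}$ vanishes, which leaves
$$
\mathrm E\langle T,W^{[d]}\rangle=\sum_{(S,\mathcal P)\text{ admissible}}(-1)^{|\mathcal P|}\,\mathrm E\big\langle T(G_S),\ \bigcirc_{B\in\mathcal P}\kappa_B(W)\big\rangle .
$$
By Lemma 2, each summand is at most $C_d\,\mathrm E\|T(G_S)\|_{\mathcal P}$ in absolute value.

If $S=\{k\}$, we may first replace $G_k$ by $\mathrm E(G_k\mid W)=W_k$. When $K\ge1$, Jensen's inequality gives $\mathrm E\|T(W_k)\|_{\mathcal P}\le\mathrm E\|T(X_k)\|_{\mathcal P}$.

As $m\to\infty$, $W\to\bar W$ in $L_d$ by martingale convergence. Passing to the limit and multiplying by $(dK)^d$ proves both claims. □

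The next lemma states the two classical noncommutative inequalities. In Lemmas 4 and 5, $\mathcal B_e$ and $\beta_e$ are used for tensors on any set of modes $e\cup U$, where $e=\{a,b\}$ is disjoint from $U$ and $q=|U|$.

**Lemma 4.** *(a) If the $X_u$, $u\in U$, are independent and $\mathrm E(X_uX_u^\top)\preceq I$, then $\mathrm E\|T(X_U)\|_*\le\beta_e(T)$.*

*(b) $\beta_e(T)\le10^q\,\mathrm E\|T(G_U)\|_*$.*

*(c) For a four-way tensor and a pairing with two pairs, $\|T\|_\pi\le\psi_\pi(T)\le200\|T\|_\pi$.*

**Proof of Lemma 4**: Let $R$ be a random $p_a\times p_b$ matrix and let $S\subseteq U$. Let $y$ and $x$ be tensors of unit Frobenius norm on the modes $\{a\}\cup S$ and $\{b\}\cup(U\setminus S)$. Then
$$
\langle\mathrm E(R\circ X^U),\,y\circ x\rangle=\mathrm E\{y(X_S)^\top R\,x(X_{U\setminus S})\}\le\|R\,x(X_{U\setminus S})\|_{L_2}, \tag{S2}
$$
since independence gives $\|y(X_S)\|_{L_2}\le1$. Likewise $\|x(X_{U\setminus S})\|_{L_2}\le1$. Thus $\|R\|\le1$ implies $\mathrm E(R\circ X^U)\in\mathcal B_e$. Taking $R$ to be the polar factor of $T(X_U)$ proves (a).

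For (b), let $\Delta\in\mathcal B_e$ and $A=\Delta(G_U)$, so that $\Delta=\mathrm E(A\circ G^U)$. Now let $x$ and $y$ be vector-valued polynomials of degree at most $m$ in each block $G_u$. Write $\nabla_S$ for the array of derivatives taken once in each block of $S$. Gaussian integration by parts gives
$$
\mathrm E(y^\top Ax)=\sum_{S\subseteq U}\mathrm E\{(\nabla_Sy)^\top\Delta_{(\{a\}\cup S)}\nabla_{U\setminus S}\,x\}.
$$
The Hermite expansion shows that $\|\nabla_Sy\|_{L_2}\le m^{|S|/2}\|y\|_{L_2}$, and similarly for $x$. Hence
$$
|\mathrm E(y^\top Ax)|\le(4m)^{q/2}\|y\|_{L_2}\|x\|_{L_2}.
$$
Let $x$ have degree at most one in each block. Apply this bound to the pair $(Ax,x)$ with $m=2$, and then to $(Ax,A^\top Ax)$ with $m=3$. We obtain $\|A^\top Ax\|_{L_2}\le96^{q/2}\|x\|_{L_2}\le10^q\|x\|_{L_2}$.

Truncate the singular values of $A$ at $t$, writing $A=tg+R$ with $\|g\|\le1$. Since $(s-t)_+\le s^2/(4t)$, we have $R^\top R\preceq(A^\top A)^2/(4t)^2$. Therefore
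$$
\|Rx\|_{L_2}\le\frac{10^q}{4t}\|x\|_{L_2}. \tag{S3}
$$
Take $t=10^q/2$. By (S2) and (S3), $\mathrm E(R\circ G^U)\in\mathcal B_e/2$. So $\langle T,\Delta\rangle\le t\,\mathrm E\|T(G_U)\|_*+\beta_e(T)/2$. Maximizing over $\Delta$ proves (b).

The first inequality in (c) follows by taking $A$ and $B$ deterministic. For the second, let $\mathrm E(A\circ B)\in\mathcal G_\pi$. Only second moments matter, so we may take $(A,B)$ centered and jointly normal. Each matrix then has the form used in (b) with $q=1$.

Truncate at $t=10$ to write $A=10g+R$ and $B=10g'+R'$. Apply (S3) with constant $x$ to these matrices and their transposes. It shows that $4R$ and $4R'$ satisfy the constraints defining $\mathcal G_\pi$. So does $10g$, since truncation only reduces singular values. In
$$
\mathrm E(A\circ B)=100\,\mathrm E(g\circ g')+\mathrm E(R\circ B)+\mathrm E(10g\circ R'),
$$
the last two terms therefore lie in $\mathcal G_\pi/4$. This gives $\psi_\pi(T)\le100\|T\|_\pi+\psi_\pi(T)/2$. □

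We next transfer the normal constructions to the prescribed marginals.

**Lemma 5.** *Suppose (A1) and (A2) hold, and put $\eta=(40K^4)^{-1}$.*

*(a) Every $p_a\times p_b$ matrix of spectral norm at most $\eta$ is the cross-covariance of a coupling of $\mu_a$ and $\mu_b$.*

*(b) For independent $X_u\sim\mu_u$, we have $\mathrm E\|T(X_U)\|_*\ge c_dK^{-2q}\beta_e(T)$.*

**Proof of Lemma 5**: We first show that, for $\epsilon\in(0,1]$, each $X_k$ has a coupling with a standard normal $H_k$ such that
$$
\mathrm E(X_k\mid H_k)=\epsilon K^{-2}(H_k+D_k),\qquad\mathrm E(D_kD_k^\top)\preceq\epsilon^2I. \tag{S4}
$$
The coupling in Lemma 1(a) has $\mathrm E(X_kG_k^\top)=I/K$. So the Hermite expansion $\mathrm E(X_k\mid G_k)=\sum_{j\ge1}m_j(G_k)$ has linear term $m_1(G_k)=G_k/K$.

Put $\rho=\epsilon/K$ and $H_k=\rho G_k+(1-\rho^2)^{1/2}G_k'$, with $G_k'$ an independent standard normal vector. Mehler's formula gives $\mathrm E(X_k\mid H_k)=\sum_j\rho^jm_j(H_k)$. The identity in (S4) thus holds with $D_k=K\sum_{j\ge2}\rho^{j-1}m_j(H_k)$. By orthogonality,
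$$
\mathrm E(v^\top D_k)^2\le K^2\rho^2\,\mathrm E(v^\top X_k)^2=\epsilon^2\|v\|^2 .
$$

For (a), take $\epsilon=1/4$. Given a matrix $T$, let $(H_a,H_b)$ be jointly normal with cross-covariance equal to the polar factor of $T$. Draw $X_a$ given $H_a$, and $X_b$ given $H_b$, independently according to (S4). The three cross-moment matrices involving $D_a$ or $D_b$ have norms at most $\epsilon$, $\epsilon$ and $\epsilon^2$. Hence
$$
\mathrm E(X_a^\top TX_b)\ge\epsilon^2K^{-4}(1-2\epsilon-\epsilon^2)\|T\|_*\ge\eta\|T\|_* .
$$
Comparing support functions proves (a).

For (b), the case $q=0$ is immediate. Otherwise, take the couplings (S4) independent over $u\in U$. Use Jensen's inequality and expand the product of the $H_u+D_u$. Apply Lemma 4(b) to the leading term and Lemma 4(a) to the others. This yields
$$
\mathrm E\|T(X_U)\|_*\ge(\epsilon K^{-2})^q\big[10^{-q}-\{(1+\epsilon)^q-1\}\big]\beta_e(T).
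$$
Choose $\epsilon$ so that $(1+\epsilon)^q-1=10^{-q}/2$. □

**Lemma 6.** *Under (A1) and (A2), the supremum of $\mathrm E\langle T,X^{[d]}\rangle$ over liquid models of type $\pi$ is at least $\eta^{|\pi|}\ell_\pi(T;\mu)$.*

**Proof of Lemma 6**: Fix $\delta>0$. Using finite nets of the spectral unit balls, choose measurable functions $g_e(x_U)$ with finitely many values, such that $\|g_e\|\le1$ and
$$
\big\langle T(x_U),\ \bigcirc_{e\in\pi}g_e(x_U)\big\rangle\ge(1-\delta)\|T(x_U)\|_\pi .
$$
Draw the modulators independently. Given their values, draw the pairs independently, with cross-covariances $\eta g_e(X_U)$, using Lemma 5(a). This liquid model has value at least $(1-\delta)\eta^{|\pi|}\ell_\pi(T;\mu)$. □

## S2 Proofs

### S2.1 Proof of Proposition 1

For $d=3$, the set $\mathcal B_{\{a,b\}}$ is defined by $\|\Delta_{(a)}\|\le1$ and $\|\Delta_{(b)}\|\le1$. The unit ball of $\omega$ is the convex hull of these three sets, and its support function is $\max_e\beta_e$. If $\Delta\in\mathcal B_{\{a,b\}}$, then
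$$
Q_\Delta(r_1,r_2,r_3)\le\min(r_a,r_b)\le\operatorname{median}(r_1,r_2,r_3).
$$
This proves $\nu\le\omega$. For the other inequality, fix $T$ with $\max_e\beta_e(T)\le1$. We show in three steps that $\langle T,\Delta\rangle\le6\nu(\Delta)$.

**Step 1**: We construct weights. By duality, each pair $\{a,b\}$ admits a decomposition
$$
T=T^{ab}+T^{ba},\qquad\|T^{ab}_{(a)}\|_*+\|T^{ba}_{(b)}\|_*\le1 .
$$
Put $M_{ab}=\{T^{ab}_{(a)}(T^{ab}_{(a)})^\top\}^{1/2}$ and $R_a=\delta I+\sum_{b\ne a}M_{ab}$, where $\delta>0$. Since $R_a^{-1}\preceq(\delta I+M_{ab})^{-1}$,
$$
\operatorname{tr}(R_a^{-1}M_{ab}^2)\le\|T^{ab}_{(a)}\|_*,\qquad\sum_a\operatorname{tr}R_a\le3+\delta\sum_ap_a. \tag{S5}
$$
All the norms involved are invariant under orthogonal changes of basis in each mode. We may therefore assume $R_a=\operatorname{diag}\{w_a(1),\ldots,w_a(p_a)\}$. For $i=(i_1,i_2,i_3)$, let $m_i$ be the median of $w_1(i_1),w_2(i_2),w_3(i_3)$.

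**Step 2**: We bound a weighted norm of $T$. The inequality $(s+t)^2/(v+w)\le s^2/v+t^2/w$ and (S5) give
$$
\sum_i\frac{T_i^2}{w_a(i_a)+w_b(i_b)}\le1
$$
for each pair. The two smallest weights sum to at most $2m_i$. Adding over the three pairs gives $\sum_iT_i^2/m_i\le6$.

**Step 3**: We bound the dual weighted norm of $\Delta$. Let $r_a(t)$ be the number of diagonal entries of $R_a$ exceeding $t$. Use coordinate projections in modes $a$ and $b$, and the identity in the third mode. A median of three numbers is at most the larger of any two, so
$$
\sum_{i:\ w_a(i_a)>t,\ w_b(i_b)>t}\Delta_i^2\le\nu(\Delta)^2\{r_a(t)+r_b(t)\}.
$$
If $m_i>t$, at least two weights exceed $t$. Therefore
$$
\sum_im_i\Delta_i^2=\int_0^\infty\sum_{i:\,m_i>t}\Delta_i^2\,dt\le2\nu(\Delta)^2\sum_a\operatorname{tr}R_a .
$$
Combine this with Step 2 by the Cauchy–Schwarz inequality, and let $\delta\to0$ in (S5). The result is $\langle T,\Delta\rangle\le6\nu(\Delta)$. □

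### S2.2 Proof of Theorem 1

For $d=3$, the admissible terms in Lemma 3 are of two kinds. If $|S|=1$, the partition is a single pair $e$, and the term is at most $\beta_e(T)$ by Lemma 4(a). If $S=\emptyset$, the term is again at most $\beta_e(T)$, because $\mathcal F_{[3]}\subseteq\mathcal B_e$. Hence $h(T;\mu)\le CK^3\max_e\beta_e(T)$. This says that $\omega\le CK^3$ on $\mathcal M(\mu)$, and Proposition 1 gives (a).

For (b), the liquid models with a given modulator are the couplings in which each other modality is independent of it. They form a convex and weakly compact family. Their tensors thus form a compact convex set. It follows that every element of $\mathcal L(\mu)$ comes from a mixture of three liquid models, one for each modulator.

By Lemmas 6 and 5(b), the support function of $\mathcal L(\mu)$ is at least $cK^{-6}\max_e\beta_e$. So $\mathcal L(\mu)$ contains every tensor with $\omega\le cK^{-6}$. By Proposition 1, this includes every tensor with $\nu\le cK^{-6}/6$. □

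### S2.3 Proof of Corollary 1

For (a), take $c_\sigma=\min(1,c\sigma^{-6})\eta/8$. Theorem 1 gives a coupling $P_0$ with tensor $8\Delta/\eta$. Its cross-covariances $\Sigma'_{ab}$ have norm at most one.

By Lemma 5(a), there is a coupling $P_{ab}$ in which $X_a$ and $X_b$ have cross-covariance $4(\Sigma_{ab}-\eta\Sigma'_{ab}/8)$ and the third modality is independent of the pair. Its tensor and its other cross-covariances vanish. Give weight $\eta/8$ to $P_0$, weight $1/4$ to each $P_{ab}$, and the remaining weight to the independent coupling. This mixture has the required moments.

For (b), necessity is Theorem 1(a) with $X=Y=Z$. Conversely, Theorem 1(b) gives standard normal $X,Y,Z$ with tensor $\sqrt3\Delta/2$. With independent uniform signs $s_1,s_2$, put
$$
V=(s_1X+s_2Y+s_1s_2Z)/\sqrt3 .
$$
Averaging over the signs gives $\mathrm E(VV^\top)=I$. In the third moment, only the six terms containing each of $X,Y,Z$ once survive. Since $\Delta$ is symmetric, they sum to $\Delta$. Hölder's inequality gives $\mathrm Ee^{v^\top V}\le e^{3\|v\|^2/2}$. □

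### S2.4 Proof of Theorem 2

We have $\mathcal L(\mu)\subseteq\mathcal M(\mu)$, and Lemma 6 bounds the support function of $\mathcal L(\mu)$ from below. It remains to prove that $h(T;\mu)\le C\max_\pi\ell_\pi(T;\mu)$. We first reduce the blocks in Lemma 3 to pairs, and then treat the modes in $S$.

**Step 1**: Given an admissible $(S,\mathcal P)$, choose a pair $e_B\subseteq B$ in each block. Let $\pi=\{e_B\}_{B\in\mathcal P}$ and $V=\bigcup_B(B\setminus e_B)$. We claim that every tensor $A$ on the modes $[d]\setminus S$ satisfies
$$
\|A\|_{\mathcal P}\le C\,\mathrm E\|A(X_V)\|_\pi, \tag{S6}
$$
where the $X_v\sim\mu_v$ are independent.

For each block, consider the convex set
$$
\mathcal N_B=\big\{\mathrm E\{g(X_{B\setminus e_B})\circ X^{B\setminus e_B}\}:\ g\text{ measurable},\ \|g\|\le1\big\}.
$$
Its support function is $T'\mapsto\mathrm E\|T'(X_{B\setminus e_B})\|_*$. Lemma 5(b) therefore gives $\mathcal F_B\subseteq\mathcal B_{e_B}\subseteq C\,\overline{\mathcal N_B}$.

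By independence across blocks, an outer product of elements of the $\mathcal N_B$ has the form $\mathrm E\{(\bigcirc_Bg_B)\circ X^V\}$. Its inner product with $A$ is at most $\mathrm E\|A(X_V)\|_\pi$. This proves (S6), which also applies with standard normal vectors in place of the $X_v$.

**Step 2**: If the marginals are normal, apply (S6) conditionally to $A=T(G_S)$. Every term in Lemma 3 is then at most $C\ell_\pi(T;\mu)$, for any $d$.

Now let $d\le5$ with general marginals, and use the second form of Lemma 3. If $|S|\le1$, the term is $\mathrm E\|T(X_S)\|_{\mathcal P}$, which (S6) bounds by $C\ell_\pi(T;\mu)$.

If $|S|\ge2$, at most three modes remain. So $\mathcal P$ has one block, and $\pi$ is a single pair $e$. Apply (S6) with normal vectors, then Lemma 4(a), and then Lemma 5(b):
$$
\mathrm E\|T(G_S)\|_{\mathcal P}\le C\,\mathrm E\|T(G_{S\cup V})\|_*\le C\beta_e(T)\le C'\ell_{\{e\}}(T;\mu).
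$$
All admissible terms are now bounded. □

### S2.5 Proof of Theorem 3

If $\pi=\{e\}$, Lemmas 4(a) and 5(b) show that $\ell_\pi(T;\mu)$ and $\beta_e(T)$ agree up to a factor depending only on $\sigma$. If $\pi$ has two pairs, then $d=4$ and there is no modulator. In that case $\ell_\pi(T;\mu)=\|T\|_\pi$, which is comparable to $\psi_\pi(T)$ by Lemma 4(c). Theorem 2 now shows that $h(T;\mu)$ is comparable to $\sum_e\beta_e(T)+\sum_\pi\psi_\pi(T)$. This sum is the support function of $\mathcal S$. □

### S2.6 Proof of Theorem 4

We use a standard estimate (Vershynin, 2018, Theorem 4.4.5). An $N\times N$ matrix $M$ of independent standard normal variables, or of independent uniform signs, satisfies
$$
\mathrm E\|M\|^m\le C_mN^{m/2}\qquad\text{for each fixed }m. \tag{S7}
$$

**Step 1**: We describe a construction common to both parts. Let $X_1,X_3\in\mathbb R^N$, and regard $X_2,X_4\in\mathbb R^{N^2}$ as square matrices. Put $\rho=X_2X_1/N$ and $\rho'=X_4X_3/N$. If these four marginals are uniform on signs, then $\|\rho\|\le\|X_2\|/\sqrt N$, and similarly for $\rho'$. By (S7), every coupling then has
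$$
\mathrm E(\|\rho\|^2\|\rho'\|^2)\le C. \tag{S8}
$$

Let an index $J$ and a sign $s$ be functions of $X_5,\ldots,X_d$. Draw $X_1,\ldots,X_4$ independently of each other and of these vectors. Then replace row $J$ of $X_2$ by $sX_1^\top$, and row $J$ of $X_4$ by $X_3^\top$. This preserves the marginals, whether all four are normal or all four are uniform on signs. It also gives
$$
\mathrm E(\rho_j\rho_j'\mid X_5,\ldots,X_d)=s\,1(j=J). \tag{S9}
$$

**Step 2**: For (a), let $X_5\in\mathbb R^N$ and let $X_6,\ldots,X_d$ be scalars. Define $T$ by
$$
\langle T,X^{[d]}\rangle=\sum_j\rho_j\rho_j'X_{5,j}\prod_{k\ge6}X_k .
$$
For sign marginals this is at most $\|\rho\|\|\rho'\|$, so $h\le C$ by (S8).

For normal marginals, take $X_5,\ldots,X_d$ independent. Let $J$ maximize $|X_{5,j}|$, and let $s$ be the sign of $X_{5,J}\prod_{k\ge6}X_k$. By (S9), $h\ge c\,\mathrm E\max_j|X_{5,j}|\ge c'\sqrt{\log N}$.

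**Step 3**: For (b), let $X_5,X_6\in\mathbb R^N$ each have independent symmetric entries. An entry has absolute value $\sqrt{\log N}$ with probability $1/N$, and absolute value $a$ otherwise, where $a\in(0,1]$ makes the variance one. Each entry $\xi$ has $\mathrm Ee^{\xi^2}\le1+e$, so (A2) holds with an absolute $\sigma$. Let all other marginals be uniform on signs, with $X_7,\ldots,X_d$ scalar. Define
$$
\langle T,X^{[d]}\rangle=\sum_j\rho_j\rho_j'X_{5,j}X_{6,j}\prod_{k\ge7}X_k .
$$
Take $X_6=X_5$, let $J$ maximize $|X_{5,j}|$, and put $s=\prod_{k\ge7}X_k$. By (S9),
$$
h\ge\mathrm E\max_jX_{5,j}^2\ge(1-e^{-1})\log N.
$$

Now consider any liquid model. If $\{5,6\}\in\pi$, the conditional mean of $X_{5,j}X_{6,j}$ given all other modalities lies in $[-1,1]$. The value of the model is then at most $C$, by (S8).

If $\{5,6\}\notin\pi$, Definition 1 makes $X_5$ and $X_6$ independent. The probability that both are large in a common coordinate is at most $1/N$. Hence
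$$
\mathrm E\max_jX_{5,j}^2X_{6,j}^2\le\log N+N^{-1}\log^2N\le2\log N .
$$
By (S8) and the Cauchy–Schwarz inequality, the value is at most $C\sqrt{\log N}$. The bound passes to the closed convex hull $\mathcal L(\mu)$. □

### S2.7 Proof of Theorem 5

We begin with (a). The feasible set of each semidefinite program lies between explicit balls whose radii have polynomial ratio. Its value is within a polynomial factor of the Frobenius norm of its input. Constant relative accuracy is therefore obtainable in polynomial time.

By Theorem 2 and Lemmas 4 and 5(b), only the sampling error for $d=5$ remains to be controlled. Fix a pairing with two pairs. The function $\phi(x)=\psi_\pi\{T(x)\}$ is a seminorm on $\mathbb R^{p_u}$. Let $L=\max_{\|x\|=1}\phi(x)$, which we may assume positive. By duality, there is a unit vector $v$ with
$$
L|v^\top x|\le\phi(x)\le L\|x\|\qquad\text{for all }x.
$$
Lemma 1(a) gives $\mathrm E(v^\top X_u)^4\le3K^4$, so Hölder's inequality gives $\mathrm E|v^\top X_u|\ge(3K^4)^{-1/2}$. Thus
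$$
\mathrm E\phi(X_u)^2\le L^2p_u\le3K^4p_u\{\mathrm E\phi(X_u)\}^2 .
$$
By Chebyshev's inequality, the sample mean has relative error above $1/2$ with probability at most $12K^4p_u/n$. A union bound over the fifteen pairings proves (a). The same estimates show that the draws are needed only to inverse polynomial precision.

For (b), we use the theorem of Håstad (2001). Consider $m$ equations $x_ix_jx_k=b$ in $x\in\{\pm1\}^N$, each on three distinct variables and with $b=\pm1$. For every $\epsilon>0$, it is NP-hard to distinguish these cases:

- some assignment satisfies a fraction at least $1-\epsilon$ of the equations;
- every assignment satisfies a fraction at most $1/2+\epsilon$.

Let $P(x)=m^{-1}\sum b\,x_ix_jx_k$, summed over the equations. Let $F$ be the symmetric trilinear form with $F(x,x,x)=P(x)$. Take $X_1,\ldots,X_6$ to be $N\times N$ matrices, and $X_7,\ldots,X_d$ to be scalars. For $l=1,2,3$, let $\rho^l\in\mathbb R^N$ be the diagonal of $X_{2l-1}X_{2l}^\top/N$. The formula
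$$
\langle T,X^{[d]}\rangle=F(\rho^1,\rho^2,\rho^3)\prod_{k\ge7}X_k
$$
defines a rational tensor of polynomial size.

In the first case, choose $x$ with $P(x)\ge1-2\epsilon$. Draw $X_1,X_3,X_5$ and the scalars independently, and let $s$ be the sign of $\prod_{k\ge7}X_k$. Put
$$
X_2=s\operatorname{diag}(x)X_1,\qquad X_4=\operatorname{diag}(x)X_3,\qquad X_6=\operatorname{diag}(x)X_5 .
$$
This coupling shows that $h(T;\mu)\ge c_d(1-2\epsilon)$.

In the second case, $|P|\le2\epsilon$ on $[-1,1]^N$, because $P$ is odd and is affine in each coordinate. The polarization identity
$$
F(x,y,z)=\frac1{48}\sum_{s\in\{\pm1\}^3}s_1s_2s_3\,P(s_1x+s_2y+s_3z)
$$
gives $|F(x,y,z)|\le9\epsilon\|x\|_\infty\|y\|_\infty\|z\|_\infty$. Moreover, $\|\rho^l\|_\infty\le\|X_{2l-1}\|\|X_{2l}\|/N$. Hölder's inequality and (S7) now give $h(T;\mu)\le C_d\epsilon$.

Since $\epsilon$ is arbitrary, any constant-factor approximation would distinguish the two cases. □

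## References

Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*, 162:531–586.

Altschuler, J. M. and Boix-Adserà, E. (2021). Hardness results for multimarginal optimal transport problems. *Discrete Optimization*, 42:100669.

Bernard, C., Chen, J., Rüschendorf, L., and Vanduffel, S. (2023). Coskewness under dependence uncertainty. arXiv:2303.17266.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389.

Chen, J. and Sanz-Alonso, D. (2026). Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084.

Chen, J., Xie, J., and Li, H. (2011). A penalized likelihood approach for bivariate conditional normal models for dynamic co-expression analysis. *Biometrics*, 67:299–308.

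Diakonikolas, I., Hopkins, S. B., Pensia, A., and Tiegel, S. (2025). SoS certifiability of subgaussian distributions and its algorithmic applications. In *Proceedings of the 57th ACM Symposium on Theory of Computing*.

Haagerup, U. and Musat, M. (2007). On the best constants in noncommutative Khintchine-type inequalities. *Journal of Functional Analysis*, 250:588–624.

Haagerup, U. and Pisier, G. (1993). Bounded linear operators between C\*-algebras. *Duke Mathematical Journal*, 71:889–925.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48:798–859.

Hillar, C. J. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *Journal of the ACM*, 60(6):45.

Ho, Y.-Y., Parmigiani, G., Louis, T. A., and Cope, L. M. (2011). Modeling liquid association. *Biometrics*, 67:133–141.

Hua, D., Song, A., and Tudose, S. (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.

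Kaijser, S. (1983). A simple-minded proof of the Pisier–Grothendieck inequality. In *Banach Spaces, Harmonic Analysis, and Probability Theory*, Lecture Notes in Mathematics 995. Springer.

Li, K.-C. (2002). Genome-wide coexpression dynamics: theory and application. *Proceedings of the National Academy of Sciences*, 99:16875–16880.

Li, L., Zeng, J., and Zhang, X. (2023). Generalized liquid association analysis for multimodal data integration (with supplementary appendix). *Journal of the American Statistical Association*, 118:1984–1996.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. In *Proceedings of the 54th ACM Symposium on Theory of Computing*.

Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik*, 29:241–260.

Naor, A., Regev, O., and Vidick, T. (2014). Efficient rounding for the noncommutative Grothendieck inequality. *Theory of Computing*, 10:257–295.

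Pisier, G. (1978). Grothendieck's theorem for noncommutative C\*-algebras, with an appendix on Grothendieck's constants. *Journal of Functional Analysis*, 29:397–415.

Pisier, G. (2011). Real interpolation between row and column spaces. *Bulletin of the Polish Academy of Sciences, Mathematics*, 59:237–259.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
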